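# On the price of arrival uncertainty in queuing networks without overtaking

Claude

*Autonomous unpublished manuscript*

**Abstract** Identical jobs are offered to a network of exponential servers in which they cannot overtake each other, such as a tandem line with finite buffers or an assembly system. Each offer is admitted or rejected at once, and performance is measured by the discounted rejection and holding loss. The service rates are known. The arrival process is unknown and may be arbitrary, provided it has finite discounted mean and does not react to the controller's private randomization. For every $\varepsilon>0$ we construct a policy whose loss is at most $e/(e-1)+\varepsilon$ times that of the best controller who knows the arrival law, or even the whole arrival sequence. The policy uses a moving threshold, generated by simulated copies of the network that share its service opportunities. No smaller constant holds for all parameter values, even for one server, and fixed thresholds achieve no constant at all. We also determine the best possible trade-off between this guarantee and a guarantee relative to a reference policy. If the service model is wrong and service opportunities are observed, the bounds persist with a correction that involves only the relative entropy of the service processes.

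**Keywords** Admission control · Model uncertainty · Relative entropy · Competitive ratio · Queuing networks

**Mathematics Subject Classification** 60K25 · 90B22 · 68W27

## 1 Introduction

We study a network of servers that processes identical jobs in their order of admission. Admitting a job has a cost, completing it earns a revenue, and holding it is charged at a constant rate. The controller decides which of the offered jobs to admit. Maximizing discounted profit is the same as minimizing the *loss*, which is the margin forgone on rejected jobs plus the cost of delaying admitted ones.

For a single server with a known model, a threshold policy is optimal (Chen and Yao [8]). Jain, Lim and Shanthikumar [12] proved that this remains true when nature may distort arrivals and services at a price measured by relative entropy. They gave the two entropies separate weights, since an operator usually understands her own servers much better than her customers, and they proposed multistage networks as a further problem. Their distinction leads to two questions. (i) How much is lost if the servers are understood but there is no arrival model at all? (ii) What policy should then be used? A max–min criterion cannot answer these questions, because an unrestricted nature would send no jobs. We therefore compare the loss of a policy with the least loss achievable by someone who knows the true model.

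We give sharp answers for networks of exponential servers without overtaking. We assume that the inputs do not react to the controller's private randomization, and that service opportunities can be observed or simulated.

- With a correct service model, the price of having no arrival model is at most $\rho=e/(e-1)\approx1.582$, whatever the size and load of the network. An explicit policy, which we call the *cascade*, comes arbitrarily close to this factor (Theorem 2).
- The controller may partly trust a reference policy, such as the robust threshold of [12]. For any $\beta\ge\rho$, the cascade comes arbitrarily close to being within a factor $\beta$ of the optimum and, simultaneously, within a factor $\beta\ln\frac{\beta}{\beta-1}$ of the reference (Theorem 2).
- These constants cannot be improved uniformly over the parameters of the single-stage queue. Fixed thresholds have unbounded ratio (Theorem 3).
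- With a wrong service model and observed service opportunities, the guarantees need only a correction in the service entropy. The arrival entropy has weight zero (Theorem 4).

Other work on uncertain queues uses heavy-traffic limits around a nominal model [9], or learns the parameters of a Markovian model [1, 10]. The value of foreseeing the input of a single queue is studied in [17], and profit ratios for a deterministic server in [11]. The closest result we know is that of Bansal, Blum, Chawla and Dhamdhere [4]. They obtain the factor 2 for delay plus rejection cost on one machine with known processing times, by balancing the two costs. The cascade with one copy is a rule of their type.

Several other ideas we use have precedents. Charging future delay at the moment of decision follows Levi, Pál, Roundy and Shmoys [15]. Potentials that measure the lag behind a competitor appear in speed scaling [5]. The constant $e/(e-1)$ is known from ski rental [14] and TCP acknowledgment [13]; see [6] for recent work on the latter. Our trade-off curve is the one found for those problems with predictions [3, 16, 18], and our lower bound embeds their ski-rental argument in a queue.

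In those problems one action removes the whole outstanding cost. A rejection removes a single job, is available only when a job is offered, and affects later jobs through the entire network. The main new step is to obtain the same constants from an order property alone (Theorem 1).

Section 2 sets up the model. Section 3 constructs the cascade and proves matching upper and lower bounds. Section 4 treats ambiguity in the service processes.

## 2 Model formulation

### 2.1 Nominal model

The network is an event graph [2] with stations $1,\dots,J$, and it starts empty. Let $D_0(t)$ count admitted jobs and $D_i(t)$ count completions at station $i$. We are given arcs $(l,i)$, with $0\le l\le J$, $1\le i\le J$ and $l\ne i$, each carrying an integer $a_{li}\ge0$. Station $i$ can work if
$$D_i<D_l+a_{li}\quad\text{for every arc }(l,i).$$
We assume that the arcs with $a_{li}=0$ form an acyclic graph in which every station lies on a path from $0$ to $J$.

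A tandem line has arcs $(i-1,i)$ with $a_{i-1,i}=0$. A backward arc with a positive label imposes a buffer or kanban limit. Several arcs into one station describe assembly. The single-stage queue is the case $J=1$.

Station $i$ receives service opportunities, called *ticks*, from a point process $N_i$. A tick completes a job if the station can work, and is otherwise unused. Nominally the $N_i$ are independent Poisson processes with rates $\mu_i>0$.

The state is $x=(x_1,\dots,x_J)$, where $x_i=D_0-D_i$, and we put $x_0=0$. States are the nonnegative integer vectors with $x_i\ge x_l-a_{li}$ on every arc. The number of jobs in the system is $X=x_J=\max_i x_i$. An admission adds $\mathbf 1=(1,\dots,1)$ to the state. A tick at station $i$ applies the map $S_i$, which replaces $x_i$ by
$$\max\Big\{x_i-1,\ \max_{(l,i)}(x_l-a_{li})\Big\}.$$
Every station has an incoming arc with label zero, so this formula gives, for all integers $k\ge0$,
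$$x\le x'+k\mathbf 1\ \Longrightarrow\ S_ix\le S_ix'+k\mathbf 1,\tag{1}$$
$$S_i\big((x-k\mathbf 1)^+\big)=(S_ix-k\mathbf 1)^+,\qquad (x-\mathbf 1)^+\le S_ix\le x.\tag{2}$$

Jobs are offered at times $0\le t_1\le t_2\le\cdots$, and $u_j\in\{0,1\}$ indicates that offer $j$ is admitted. As in [12], there is an entry cost $\tilde c\ge0$, a revenue $\tilde p>\tilde c$, a holding cost rate $h\ge0$ and a discount rate $\delta>0$. Put
$$m=\tilde p-\tilde c,\qquad p=\tilde p+h/\delta .$$
Integration by parts shows that the expected discounted profit equals $m\,\mathbb E\sum_je^{-\delta t_j}-L(u)$, where
$$L(u)=\mathbb E\Big[m\sum_je^{-\delta t_j}(1-u_j)+\delta p\int_0^\infty e^{-\delta t}X_t\,dt\Big]\tag{3}$$
is the loss. By (1) and (2), switching a station off cannot reduce the loss, so admission is the only control.

Let $\tau(x)$ be the time the nominal network takes to empty from state $x$ with no further admissions, and let
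$$g(x)=p\big(1-\mathbb Ee^{-\delta\tau(x)}\big).$$
Then $g(x+\mathbf 1)$ is the nominal delay loss of a job admitted in state $x$. For one server, $g(x)=p\big(1-(\mu/(\mu+\delta))^x\big)$. In general $g(0)=0$, and $g$ is nondecreasing by (1). Conditioning on the first tick gives
$$\delta g(x)+\sum_i\mu_i\big(g(x)-g(S_ix)\big)=\delta p\qquad(x\ne0).\tag{4}$$

### 2.2 Robust model

A *model* $Q$ is a probability space with a filtration $(\mathcal G_t)$ satisfying the usual conditions, which carries the following adapted processes.

- The counting process of offers, with $\mathbb E\sum_je^{-\delta t_j}<\infty$. Batches are allowed, and there may be only finitely many offers.
- Simple nonexplosive tick processes $N_i$ without common jumps, having predictable $\mathcal G_t$-intensities $\kappa_i(t)\mu_i$.

A tick is processed before any offers made at the same instant. We write $\mathcal Q_0$ for the class of models with all $\kappa_i\equiv1$. In these models the service description is correct, while the offers may be nonstationary, bursty and dependent on past ticks.

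An *admission rule* in $Q$ is a sequence $u$ in which $u_j$ is $\mathcal G_{t_j}$-measurable. Let $L_Q(u)$ be its loss and let $L_Q^*=\inf_uL_Q(u)$. This benchmark knows the model and may know much more. For example, $\mathcal Q_0$ contains the models in which the offers are independent of the Poisson ticks and are all revealed in $\mathcal G_0$.

A *policy* $\pi$ does not know $Q$. Its decisions are functions of the offers and ticks observed so far and of a private random seed, which is independent of the model. When the ticks are nominal and independent of the offers, unused ticks need not be physically observable. The controller can run her own Poisson clock for a station while it cannot work, and this leaves the joint law unchanged.

Fix a deterministic *reference policy* $\pi^0$. We ask for which pairs $(\alpha,\beta)$ some policy satisfies
$$L_Q(\pi)\le\alpha L_Q(\pi^0)\quad\text{and}\quad L_Q(\pi)\le\beta L_Q^*\qquad\text{for all }Q\in\mathcal Q_0.\tag{5}$$
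A value of $\alpha$ near 1 expresses high confidence in the arrival model behind $\pi^0$. The second inequality says that the profit of $\pi$ falls short of the optimal profit by at most $(\beta-1)L_Q^*$.

### 2.3 Relative entropy

In [12], discounted relative entropy is split into an arrival part and a departure part. We need only the second:
$$R_D(Q)=\mathbb E\int_0^\infty e^{-\delta t}\sum_i\mu_i\,\ell(\kappa_i(t))\,dt,\qquad \ell(\kappa)=\kappa\ln\kappa+1-\kappa.\tag{6}$$
Here unused ticks are included, so $R_D(Q)$ does not depend on the policy. It vanishes on $\mathcal Q_0$.

## 3 Characterization of the optimal guarantee

### 3.1 The cascade

We first solve a problem that contains no probability. For $u,u'\in\{0,1\}^{j-1}$, write $u\preceq u'$ if
$$\sum_{i=l}^{j-1}u_i\le\sum_{i=l}^{j-1}u_i'\qquad\text{for every }l.$$
Thus $u$ has admitted no more jobs than $u'$ in every window ending at the present.

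Suppose that at offer $j$ the controller learns a function $v_j:\{0,1\}^{j-1}\to[0,1]$ that is nondecreasing for $\preceq$. For a longer sequence $u$, we evaluate $v_j(u)$ on its first $j-1$ entries. A rejection is charged 1 and an admission is charged $v_j(u)$, so the charge is
$$\omega_j(u)=1-u_j+u_jv_j(u).$$

Fix an integer $n\ge1$ and numbers $1<\alpha\le\beta$. The controller simulates the reference, whose decisions are $u^0$, and $n$ copies of the system, whose decisions are $u^1,\dots,u^n$. Copy $k$ has a counter $q_k\in[0,1)$, initially zero.

At offer $j$, put $r=u_j^0v_j(u^0)$ and define, for $y\ge0$,
$$\Gamma(y)=\alpha\min(y,r)+\beta(y-r)^+,\qquad \Gamma_k(y)=n\Gamma(y)-(n-k+1)y.\tag{7}$$
The slopes of $\Gamma_k$ below and above $r$ are the positive numbers
$$\alpha_k=n(\alpha-1)+k-1,\qquad\beta_k=n(\beta-1)+k-1.$$
Set $M_0=0$ and treat the copies in the order $k=1,\dots,n$.

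1. Find the threshold $H_k>M_{k-1}$ that solves $\Gamma_k(H_k)-\Gamma_k(M_{k-1})=1-q_k$.
2. Copy $k$ admits the job if and only if $v_j(u^k)<\min(H_k,1)$.
3. Put $M_k=\min\{H_k,\max(M_{k-1},v_j(u^k))\}$ and $d_k=\Gamma_k(M_k)-\Gamma_k(M_{k-1})$.
4. Put $f_k=1$ if $v_j(u^k)\ge H_k$, and $f_k=0$ otherwise. Replace $q_k$ by $q_k+d_k-f_k$.

Before the update we have $0\le d_k\le1-q_k$, with $d_k=1-q_k$ exactly when $f_k=1$. Hence the counter stays in $[0,1)$.

The *cascade policy* draws one index uniformly from $\{1,\dots,n\}$ at time zero and follows that copy forever. If $\alpha=\beta$, the reference plays no role.

The idea is that a copy advances its counter only for the part of its delay that exceeds the level $M_{k-1}$ already accounted for by earlier copies. The delay of a competitor is then counted once for the whole family of copies.

For $z>1$ define
$$\varphi_n(z)=\sum_{k=1}^n\frac{z}{n(z-1)+k-1},$$
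and put
$$C^0=\max\{\alpha,\varphi_n(\beta)\},\qquad C^*=\max\{\beta,\varphi_n(\alpha)\}.$$

**Theorem 1** *For any nondecreasing functions $v_j$ as above, any reference sequence $u^0$, any sequence $u$ and any number $N$ of offers,*
$$\frac1n\sum_{k=1}^n\sum_{j\le N}\omega_j(u^k)\le\min\Big\{C^0\sum_{j\le N}\omega_j(u^0),\ \ C^*\sum_{j\le N}\omega_j(u)\Big\}.$$

*Proof* We suppress the index $j$ on $r,\Gamma,M_k,d_k,f_k$. All sums over $j$ run up to $N$.

*(a) The charge of the copies.* If $f_k=0$, then $\omega_j(u^k)=v_j(u^k)\le M_k$. This includes a rejection made because $v_j(u^k)=1$. In all cases, therefore, $\omega_j(u^k)\le f_k+M_k$. Since the counter starts at zero and stays nonnegative, $\sum_jf_k\le\sum_jd_k$.

At each offer $\sum_kM_k=\sum_k(n-k+1)(M_k-M_{k-1})$, so (7) gives $\sum_k(d_k+M_k)=n\Gamma(M_n)$. Hence
$$\frac1n\sum_k\sum_j\omega_j(u^k)\le\sum_j\Gamma(M_n).\tag{8}$$

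*(b) The lag of one copy.* Fix $u$ and $k$. Let $Z$ start at zero and be updated after offer $j$ by
$$Z'=(Z+1-f_k-u_j)^+.$$
Then $Z$ is the largest sum of the terms $1-f_k-u_j$ over a window ending at the present, the empty window included. Because $u_j^k\le1-f_k$, the condition $Z=0$ implies $u^k\preceq u$ on the past offers.

Call copy $k$ *ahead* at offer $j$ if $u_j=1$ and $Z=0$ just before that offer. Otherwise call it *behind*. We claim that
$$\sum_{j:\ k\text{ behind}}d_k\le\sum_j(1-u_j).\tag{9}$$
Let $\Psi=(Z-q_k)^+$. The updated counter is nonnegative, so the updated value of $\Psi$ is
$$\Psi'=(Z+1-u_j-q_k-d_k)^+.$$
If the copy is behind, then $Z+1-u_j\ge1\ge q_k+d_k$, and therefore $\Psi'\le\Psi+1-u_j-d_k$. If it is ahead, then $\Psi'=\Psi=0$. Summing over the offers proves (9).

*(c) Comparison with $u$.* At a given offer, the intervals $I_k=(M_{k-1},M_k]$ partition $(0,M_n]$. If $I_k$ is nonempty, then $M_k\le v_j(u^k)$. If copy $k$ is ahead, then $v_j(u^k)\le v_j(u)$ and $u_j=1$. Consequently
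$$I_k\subseteq(0,\,u_jv_j(u)]\qquad\text{whenever }k\text{ is ahead}.\tag{10}$$
The total increase of $\Gamma$ over these intervals is thus at most $\beta u_jv_j(u)$.

Since $\beta/\beta_k\le\alpha/\alpha_k$, the increase of $\Gamma$ over any $I_k$ is at most $(\alpha/\alpha_k)d_k$. Apply this to the copies that are behind and use (9):
$$\sum_j\Gamma(M_n)\le\beta\sum_ju_jv_j(u)+\varphi_n(\alpha)\sum_j(1-u_j)\le C^*\sum_j\omega_j(u).$$

*(d) Comparison with $u^0$.* Take $u=u^0$ in (9) and (10). The part of $(0,M_n]$ below $r$ contributes at most $\alpha r$ to $\Gamma(M_n)$. By (10), the part above $r$ is covered by intervals of copies that are behind. There $\Gamma$ and $\Gamma_k$ have slopes $\beta$ and $\beta_k$, so copy $k$ contributes at most $(\beta/\beta_k)d_k$. By (9),
$$\sum_j\Gamma(M_n)\le\alpha\sum_ju_j^0v_j(u^0)+\varphi_n(\beta)\sum_j(1-u_j^0)\le C^0\sum_j\omega_j(u^0).$$
Together with (8), this proves the theorem. □

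### 3.2 Upper bound

We now return to the network. All copies receive the same offers and ticks. If $x$ is the state that the decisions $u$ produce just before offer $j$, set
$$v_j(u)=\min\{g(x+\mathbf 1)/m,\ 1\}.\tag{11}$$

**Lemma 1** *The function (11) is nondecreasing for $\preceq$.*

*Proof* Let $u,u'$ produce states $x,x'$. Start $Z$ at zero and update it at offer $i$ to $(Z+u_i-u_i')^+$. The inequality $x\le x'+Z\mathbf 1$ is preserved at offers, and by (1) it is preserved at ticks. If $u\preceq u'$, then $Z=0$ before offer $j$. Hence $x\le x'$, and $g$ is nondecreasing. □

Next we relate the charges to the loss. Let $\hat g=\min(g,m)$ and define
$$U(x)=\sum_{k\ge0}\hat g\big((x-k\mathbf 1)^+\big),\qquad\Delta_i(x)=U(x)-U(S_ix),$$
$$W_Q(u)=m\,\mathbb E\sum_je^{-\delta t_j}\omega_j(u).$$

**Lemma 2** *For every state $x$ we have $0\le\Delta_i(x)\le m$ and*
$$\delta U(x)+\sum_i\mu_i\Delta_i(x)\le\delta p\,x_J,\tag{12}$$
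*with equality if $g(x)\le m$. For every model $Q$ and admission rule $u$,*
$$W_Q(u)=\mathbb E\Big[m\sum_je^{-\delta t_j}(1-u_j)+\int_0^\infty e^{-\delta t}\Big(\delta U(x(t))+\sum_i\kappa_i(t)\mu_i\Delta_i(x(t))\Big)dt\Big].\tag{13}$$

*Proof* The function $U$ is nondecreasing, so (2) gives
$$0\le\Delta_i(x)\le U(x)-U\big((x-\mathbf 1)^+\big)=\hat g(x)\le m.$$

Replacing $g$ by $\hat g$ cannot increase the left side of (4), and leaves it unchanged at states where $g\le m$. Sum the resulting inequality over the $x_J$ nonzero states $(x-k\mathbf 1)^+$ and use (2). This proves (12) and its equality case.

An admission in state $x$ raises $U$ by $\hat g(x+\mathbf 1)=mv_j(u)$. A tick at station $i$ lowers it by $\Delta_i(x)$. Moreover, $U(x(t))$ is at most $m$ times the number of offers made by time $t$. Since $\sum_je^{-\delta t_j}<\infty$ almost surely, it follows that $e^{-\delta t}U(x(t))\to0$. Thus, path by path,
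$$m\sum_je^{-\delta t_j}u_jv_j(u)=\int_0^\infty e^{-\delta t}\delta U(x(t))\,dt+\sum_i\int_0^\infty e^{-\delta t}\Delta_i(x(t-))\,dN_i(t).$$
The last integrands are nonnegative and predictable. By the definition of intensity [7], $dN_i$ may be replaced in expectation by $\kappa_i\mu_i\,dt$. This gives (13). □

Define
$$\varphi(z)=z\ln\frac z{z-1}\qquad(z>1),$$
and note that $\varphi(\rho)=\rho$.

**Theorem 2** *Let $\beta\ge\rho$, $\alpha=\varphi(\beta)$ and $\varepsilon_n=1/(n(\alpha-1))$. For every network of Sect. 2.1 and every reference policy, the cascade policy $\pi$ satisfies*
$$L_Q(\pi)\le(\alpha+\varepsilon_n)L_Q(\pi^0),\qquad L_Q(\pi)\le(\beta+\varepsilon_n)L_Q^*$$
*for all $Q\in\mathcal Q_0$. In particular, the choice $\alpha=\beta=\rho$ gives*
$$L_Q(\pi)\le\Big(\frac e{e-1}+\frac{e-1}n\Big)L_Q^*.$$

*Proof* Write $\beta=1/(1-e^{-\lambda})$ with $0<\lambda\le1$. Then $\alpha=\lambda\beta$, so $1<\alpha\le\beta$. The function
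$$1-1/\alpha=\int_0^1(1-e^{-\lambda t})\,dt$$
is concave in $\lambda$, with values $0$ at $\lambda=0$ and $1/e$ at $\lambda=1$. Hence
$$1-1/\alpha\ge\lambda/e\ge e^{-1/\lambda},$$
where the last step uses $ye^{-y}\le1/e$. It follows that $\varphi(\alpha)\le\alpha/\lambda=\beta$. Comparing the sum $\varphi_n$ with an integral gives $\varphi_n(z)\le\varphi(z)+1/(n(z-1))$. Therefore
$$C^0\le\alpha+\varepsilon_n,\qquad C^*\le\beta+\varepsilon_n.$$

By Lemma 1, Theorem 1 applies on every sample path. Multiply its inequality by $e^{-\delta t_N}-e^{-\delta t_{N+1}}\ge0$, with $t_{N+1}=\infty$ after a last offer. Summing over $N$ and taking expectations gives, in every model and for every admission rule $u$,
$$\frac1n\sum_kW_Q(u^k)\le\min\{C^0W_Q(u^0),\ C^*W_Q(u)\}.\tag{14}$$

Now let $Q\in\mathcal Q_0$. By (3), (12) and (13), every rule has $W_Q(u)\le L_Q(u)$. A copy admits only if $g(x+\mathbf 1)<m$, and ticks do not increase $g$. Its state therefore always satisfies $g\le m$, so $W_Q(u^k)=L_Q(u^k)$. Finally $L_Q(\pi)=\frac1n\sum_kL_Q(u^k)$, because the seed is independent of the model. □

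**Remark 1** Apply the theorem to a model that reveals, at time zero, a sequence of offers independent of the ticks, and let $n\to\infty$. It follows that perfect foresight of such arrivals can reduce the optimal loss by at most the fraction $1/e$.

**Remark 2** In a long line, part of the loss is due to processing time alone. Suppose $g(\mathbf 1)<m$, and put $\underline L_Q=g(\mathbf 1)\,\mathbb E\sum_je^{-\delta t_j}$. Replace (11) by
$$\frac{\hat g(x+\mathbf 1)-g(\mathbf 1)}{m-g(\mathbf 1)}.$$
The expected discounted charge then becomes $(W_Q-\underline L_Q)/(m-g(\mathbf 1))$. The same proof gives Theorem 2 with $\underline L_Q$ subtracted from every loss. So the guarantee also holds for the avoidable loss.

**Remark 3** With $n=1$ and $\alpha=\beta=2$ we have $C^*=2$, and (14) gives $L_Q(\pi)\le2L_Q^*$ on $\mathcal Q_0$. This policy is deterministic and needs only its own state and counter. Its guarantee therefore holds even if the offers react to the controlled queue, the benchmark being evaluated on the same offers.

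### 3.3 Lower bound

For an integer $K\ge2$, let *system $K$* be the single-stage queue with
$$\mu=K,\qquad\delta=1/K,\qquad\tilde p=1,\qquad\tilde c=0,\qquad h=1-1/K.$$
Then $m=1$ and $\delta p=1$. The *fixed threshold* $b$ admits a job exactly when fewer than $b$ jobs are present. We take the fixed threshold $b_0=\lceil K^{3/5}\rceil$ as the reference.

**Theorem 3** *The following statements hold even if $\mathcal Q_0$ is restricted to deterministic finite lists of offers.*

(a) *If, for infinitely many $K$, some policy satisfies (5) in system $K$, then $\beta>1$ and $\alpha\ge\varphi(\beta)$.*

(b) *If, for infinitely many $K$, some policy satisfies the second inequality of (5) in system $K$, then $\beta\ge\rho$.*

(c) *If $\pi_K$ uses a fixed threshold, possibly drawn at random in advance, then $\sup_QL_Q(\pi_K)/L_Q^*\to\infty$ as $K\to\infty$.*

*Proof* Fix $\Lambda>1$ and let $B=\lceil K^{2/3}\rceil$. For $0\le T\le\Lambda$, let $Q_T$ offer $B$ jobs at time zero and one job at each time $i/K\le T$, $i\ge1$. All error terms below are uniform in $T$ as $K\to\infty$.

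*Estimates for fixed thresholds.* Let $\xi=\sup_{t\le\Lambda}|\lfloor Kt\rfloor-N_1(t)|$. By the exponential maximal inequality, the probability that $\xi>K^{0.55}$ decays faster than any power of $K$. Queue lengths and losses are polynomially bounded, so this event is negligible.

Under a fixed threshold $b$,
$$X_t\ge\min(b,B)-2\xi\qquad(0\le t\le T).\tag{15}$$
Indeed, the queue holds at least $\min(b,B)$ jobs just after the initial batch and at every rejection. All offers since the last such moment have been admitted.

Suppose $\xi\le K^{0.55}$ and $K$ is large. For $b=\infty$ and for $b=b_0$, (15) shows that no tick in $[0,T]$ is unused. With $b=\infty$, there are no rejections and $X_t\le B+\xi$. With $b=b_0$, the queue never exceeds $b_0$, and the number of rejections is
$$B+\lfloor KT\rfloor-N_1(T)-X_T\le B+3\xi.$$
In both cases the expected loss after time $T$ is at most $\mathbb E[X_T(X_T+1)]/(2K)=o(B)$. Hence
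$$L_{Q_T}(\pi^0)\le B+o(B),\qquad L_{Q_T}^*\le B\min(T,1)+o(B).\tag{16}$$

*Proof of (a) and (b).* Let $\pi$ be any policy, and let $B\nu(t)$ be its expected number of rejections in $[0,t]$ under $Q_\Lambda$. Up to time $T$ it behaves identically under $Q_T$. Departures cannot exceed ticks, so $\mathbb EX_t\ge B(1-\nu(t))-1$ for $t\le T$. Therefore
$$e^{\delta\Lambda}\,\frac{L_{Q_T}(\pi)}B\ge\chi(T)-\frac\Lambda B,\qquad \chi(T)=\nu(T)+\int_0^T(1-\nu(t))\,dt.$$
If $\pi$ satisfies (5), then (16) gives $\chi(T)\le\min(\alpha,\beta T)+o(1)$.

Now let $T$ be the minimum of $\Lambda$ and an exponential variable with mean one. Then
$$\mathbb E\chi(T)=\int_0^\Lambda e^{-t}\nu(t)\,dt+e^{-\Lambda}\nu(\Lambda)+\int_0^\Lambda e^{-t}(1-\nu(t))\,dt\ge1-e^{-\Lambda}.$$
Letting $K\to\infty$ and then $\Lambda\to\infty$, we obtain
$$1\le\int_0^\infty e^{-t}\min(\alpha,\beta t)\,dt=\beta\big(1-e^{-\alpha/\beta}\big).$$
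This is (a). The second inequality of (5) implies the first with $\alpha=\beta$, so (b) follows.

*Proof of (c).* Suppose the threshold is below $B/2$ with probability at least $1/2$. Under $Q_T$ with $T=0$, the loss is then at least $B/4$, while the optimal loss is $o(B)$. Otherwise, (15) shows that the loss under $Q_\Lambda$ is at least $(1-o(1))\Lambda B/4$, while the optimal loss is at most $B+o(B)$. Since $\Lambda$ is arbitrary, (c) follows. □

Theorems 2 and 3 identify $\rho$ as the infimum of the factors valid for all these networks. For each $\beta\ge\rho$, they identify $\alpha=\varphi(\beta)$ as the limiting boundary of the guarantees (5) valid for all networks and reference policies.

### 3.4 Other service distributions

Theorem 1 uses only order, so its scope extends beyond exponential servers. Suppose a job started at station $i$ at time $s$ finishes at time $F_i(s)\ge s$, where $F_i$ is a random nondecreasing function that the control does not affect.

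Deterministic processing times have this form. So do service times with a bounded nondecreasing hazard rate $\eta_i$. To see this, give station $i$ Poisson ticks of rate $\bar\eta_i\ge\sup\eta_i$, with independent marks uniform on $[0,\bar\eta_i]$. Let $F_i(s)$ be the first tick $t>s$ whose mark is at most $\eta_i(t-s)$.

**Proposition 1** *Suppose that, at each offer, the conditional law of $(F_1,\dots,F_J)$ given $\mathcal G_{t_j}$ is known to the controller. Then, with charges computed from that law, the cascade satisfies the bounds of Theorem 2.*

The assumption holds for deterministic processing times. It holds in the second example if the marked ticks are observed and are Poisson with respect to $(\mathcal G_t)$.

*Proof* Let $\sigma_0(k)$ be the admission time of the $k$th admitted job, and $\sigma_i(k)$ its completion time at station $i$. Give nonexistent jobs the times $-\infty$. Then
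$$\sigma_i(k)=F_i\Big(\max\Big\{\sigma_i(k-1),\ \max_{(l,i)}\sigma_l(k-a_{li})\Big\}\Big).$$
Let $\sigma(u)$ be the departure time of offer $j$ if it is admitted after the decisions $u$.

If $u\preceq u'$, match their admitted jobs starting from the most recent. Every job of $u$ has a partner in $u'$ that was admitted no earlier. Induction over the jobs, and over the stations in precedence order, gives $\sigma(u)\le\sigma(u')$. Thus
$$w_j(u)=p\,\mathbb E\big[1-e^{-\delta(\sigma(u)-t_j)}\,\big|\,\mathcal G_{t_j}\big]$$
is nondecreasing for $\preceq$. Use $v_j=\min(w_j/m,1)$ in the cascade, so that (14) holds. For every admission rule,
$$L_Q(u)=\mathbb E\sum_je^{-\delta t_j}\big[m(1-u_j)+u_jw_j(u)\big]\ge W_Q(u).$$
Equality holds for the copies, which admit only when $w_j<m$. The proof ends as in Theorem 2. □

For identical jobs on one deterministic machine, we may instead take $v_j$ to be the flow time divided by the rejection penalty, truncated at 1. Theorem 1 then gives a randomized algorithm for the objective of [4] with ratio $\rho+(e-1)/n$.

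## 4 Effect of service ambiguity on the guarantee

We return to the networks of Sect. 2.1 and allow the service model to be wrong. The policy is unchanged. It observes the ticks and computes $g$ from the nominal rates.

**Theorem 4** *Let $\pi$ be the policy of Theorem 2 and let $C=\beta+\varepsilon_n$. For every model $Q$ and every $\varepsilon>0$,*
$$L_Q(\pi)\le(1+\varepsilon)\,C\,L_Q^*+\Big(1+\frac1\varepsilon\Big)(1+C)\,m\,R_D(Q).\tag{17}$$
*Equivalently,*
$$\sqrt{L_Q(\pi)}\le\sqrt{C\,L_Q^*}+\sqrt{(1+C)\,m\,R_D(Q)}.$$
*The same bounds hold with $L_Q(\pi^0)$ in place of $L_Q^*$ and $C=\alpha+\varepsilon_n$.*

*Proof* We may assume $R_D(Q)<\infty$. For $\kappa\ge0$ and real $y$ we have $\kappa y\le e^y-1+\ell(\kappa)$. Take $y=\pm s$ with $s>0$. For $0\le\Delta\le m$ this gives
$$\frac{1-e^{-s}}s\,\Delta-\frac ms\,\ell(\kappa)\ \le\ \kappa\Delta\ \le\ \frac{e^s-1}s\,\Delta+\frac ms\,\ell(\kappa).$$
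Insert these bounds in (13), and use (12) together with $(1-e^{-s})/s\le1\le(e^s-1)/s$. Every admission rule satisfies
$$W_Q(u)\le\frac{e^s-1}s\,L_Q(u)+\frac ms\,R_D(Q).$$
Equality holds in (12) along the path of each copy, so
$$W_Q(u^k)\ge\frac{1-e^{-s}}s\,L_Q(u^k)-\frac ms\,R_D(Q).$$
Inequality (14) holds in every model. Combining it with the last two inequalities gives
$$L_Q(\pi)\le Ce^sL_Q(u)+\frac{(1+C)\,m}{1-e^{-s}}\,R_D(Q).$$
Set $e^s=1+\varepsilon$ and take the infimum over $u$ to obtain (17). The infimum over $\varepsilon$ gives the square-root form. The argument for $\pi^0$ uses the other bound in (14). □

In the notation of [12], inequality (17) has arrival weight $\theta_A=0$ and a departure weight $\theta_D$ of order $m$. Neither weight depends on the size of the network. The next result shows that a departure weight of this order is necessary.

**Proposition 2** *Fix $C\ge1$. Suppose a policy in system $K$ satisfies $L_Q(\pi)\le CL_Q^*+\theta R_D(Q)$ for all models $Q$. Then $\theta\ge(1-o(1))\,m/(4C)$ as $K\to\infty$.*

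*Proof* Recall that $m=1$. Offer $B=\lfloor K/(2C)\rfloor$ jobs at time zero and none afterwards. With nominal ticks,
$$L_Q^*\le\frac{B(B+1)}{2K}\le\frac{B^2}K.$$
The policy therefore rejects at most $CB^2/K\le B/2$ jobs in expectation.

It makes the same decisions at time zero in the model with $\kappa\equiv0$. In that model every admitted job loses $p=K$, the optimal loss is at most $B$, and $R_D(Q)=\mu/\delta=K^2$. Hence $KB/2\le CB+\theta K^2$, which proves the claim. □

## 5 Conclusion

In the networks studied here, the two kinds of ambiguity separated in [12] have very different prices. An arrival model is worth at most a factor $e/(e-1)$ in loss, and this bound is sharp over the class. Without a service model, no constant factor is possible. Fixed thresholds do not attain the arrival bound, but thresholds generated by a cascade of simulated copies approach it, along with the whole trade-off against a reference policy.

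Our proofs require identical jobs, a single entrance and no overtaking. They do not cover networks with random routing, service distributions outside the class of Sect. 3.4, or stage-dependent holding costs that make idling useful. The price of arrival uncertainty in those systems remains to be determined.
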